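# Adversarial Combinatorial Bandits with Switching and Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adversarial combinatorial bandit with switching costs, a player uses $I$ of $K$ base arms in each of $T$ rounds and pays $\lambda$ for every arm it brings in. We ask what the player gains if it may keep unused arms on standby, at a holding cost $h\le\lambda$ per arm and round, and recall them for free. Standby arms give no feedback. For long horizons we show that the minimax regret is $\tilde\Theta\big((K\Lambda)^{1/3}T^{2/3}\big)$, where $\Lambda=hI^4+\lambda I\min\{h,1\}$ under bandit feedback and $\Lambda=h+\lambda\min\{h,1\}$ under semi-bandit feedback. Thus, when loading is expensive and holding is cheap, the regret is governed by the *product* of the two prices. The lower bounds use rare bursts of reward, masked by a dither in the common noise. The upper bounds are attained by a batched algorithm that never keeps more than one arm on standby.

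**Index Terms:** adversarial bandits, combinatorial bandits, switching costs, holding costs, minimax regret

## I. Introduction

In the adversarial multi-armed bandit problem, a player repeatedly picks one of $K$ arms and sees only the loss of that arm. Changing arms often has a price $\lambda$. An edge server, for instance, must download a model before running it [5]. Mini-batching gives regret $\tilde O((\lambda K)^{1/3}T^{2/3})$ against an oblivious adversary [2], where tildes hide logarithmic factors. Dekel et al. [3] proved a matching lower bound, and Gan [4] recently found the exact logarithmic factor for unit costs.

Dong and Tan [1] introduced the combinatorial version, in which $I$ arms are played together and each incoming arm costs $\lambda$. They obtained regret $\tilde O((\lambda K)^{1/3}I^{4/3}T^{2/3})$ when only the total loss is seen (bandit feedback). They obtained $\tilde O((\lambda K)^{1/3}(IT)^{2/3})$ when every played loss is seen (semi-bandit feedback).

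In their model, an arm that sits out a single round must be bought again. Their applications suggest another option. A server can keep an unused model in memory, and a hospital can keep an unused drug component in stock. We charge $h$ per round for this and ask how the regret depends on the two prices.

The closest model is that of Shi et al. [5], who obtain $O(\sqrt T)$ regret when a player holds two or more arms, free of rent, and uses one of them. Extra observations have been studied with a price [5] and with a budget [6]. To our knowledge, holding costs have not been studied in this problem.

One might expect $h$ simply to replace $\lambda$, because a standby arm provides one comparison per round at price $h$. This is false. For $I=1$ and $h\le1\le\lambda$, the regret is $\tilde\Theta((\lambda hK)^{1/3}T^{2/3})$. Informally, the adversary hides the advantage of the best arm in bursts that last $\lambda/h$ rounds and cover a fraction $h$ of the time. They are too rare to repay the rent. Each independent comparison then costs about $\lambda$ and has variance about $h$, and the regret depends on price times variance. We determine the rate for every $I$ under both types of feedback.

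Our lower bound builds on the multi-scale walk of [3] and on noise shared by all arms [8], [1]. Bursts added to that walk would be detectable without switching, and we hide them using subtractive dither [9]. Our algorithm uses a principle of Cesa-Bianchi et al. [7], also used by Gan [4]: reacting to observed loss differences earns a gain that pays for the variance of the estimates. We apply it to many arms at once and on two time scales, within log-barrier mirror descent [10].

§II states the model and results. §III presents the lower bounds and §IV the algorithm. The Appendix completes the proofs.

## II. Problem Formulation and Main Results

Let $1\le I<K$, and let $\mathcal A$ be the family of $I$-subsets of $[K]$. We identify sets with their indicator vectors. The adversary fixes $l_1,\dots,l_T\in[0,1]^K$ in advance.

In round $t$ the player chooses a *loaded set* $S_t\subseteq[K]$ and an action $A_t\in\mathcal A$ with $A_t\subseteq S_t$. We set $S_0=\emptyset$. Under bandit feedback the player observes $X_t=\langle A_t,l_t\rangle$. Under semi-bandit feedback it observes $(l_{t,i})_{i\in A_t}$. The regret of a policy $\pi$ is

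$$
R(\pi,l_{1:T})=\mathbb E\sum_{t=1}^T\Big(\langle A_t,l_t\rangle+\lambda|S_t\setminus S_{t-1}|+h|S_t\setminus A_t|\Big)-\min_{A\in\mathcal A}\sum_{t=1}^T\langle A,l_t\rangle ,
$$

and $R^*=\inf_\pi\sup_{l_{1:T}}R(\pi,l_{1:T})$.

Every arm of $A_t\setminus A_{t-1}$ was either loaded in round $t$ or on standby in round $t-1$. So if $h\ge\lambda$, it is optimal to take $S_t=A_t$, and we recover the game of [1]. We therefore assume $0<h\le\lambda$. Define

$$
\bar h=\min\{h,1\},\qquad \Lambda_{\rm b}=hI^4+\lambda\bar hI,\qquad \Lambda_{\rm s}=h+\lambda\bar h .
$$

The constants $c,C$ and those in $O(\cdot)$ are universal.

**Theorem 1.** *Under bandit feedback, if $K\ge3I$ and $T\ge C\lambda KI/\bar h^2$, then*
$$R^*\ge c\,\frac{(K\Lambda_{\rm b})^{1/3}T^{2/3}}{\ln T}.$$

**Theorem 2.** *Under semi-bandit feedback and the same conditions,*
$$R^*\ge c\,\frac{(K\Lambda_{\rm s})^{1/3}T^{2/3}}{\ln T}.$$

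**Theorem 3.** *Let $(\Lambda,\nu)=(\Lambda_{\rm b},I^3)$ under bandit feedback and $(\Lambda,\nu)=(\Lambda_{\rm s},1)$ under semi-bandit feedback. For every $T\ge3$, there is a policy $\pi$ with at most one standby arm in each round such that, for all $l_{1:T}$,*
$$
R(\pi,l_{1:T})=O\Big((K\Lambda\ln T)^{1/3}T^{2/3}+\sqrt{(\lambda+\nu)KIT\ln T}+\lambda I\Big).
$$

For $K\ge3I$, the bounds match up to logarithmic factors once $T$ exceeds a polynomial in $K$, $\lambda$ and $1/\bar h$. Table I shows the regimes. Under semi-bandit feedback, standby does not improve the rate until $h<1$, however large $\lambda$ is. Under bandit feedback, it can already reduce the regret by a factor of $I$ before that point.

**Table I.** Order of $\Lambda$ in $R^*=\tilde\Theta((K\Lambda)^{1/3}T^{2/3})$ when $\lambda\ge I^3$

| Holding cost | Bandit feedback | Semi-bandit feedback |
|---|---|---|
| $h\le1$ | $\lambda hI$ | $\lambda h$ |
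| $1\le h\le\lambda/I^3$ | $\lambda I$ | $\lambda$ |
| $\lambda/I^3\le h\le\lambda$ | $hI^4$ | $\lambda$ |

*Remark 1.* At $h=\lambda$, Theorem 1 matches the bandit upper bound of [1]. Theorem 3, however, contradicts the semi-bandit lower bound $\tilde\Omega((\lambda KI)^{1/3}T^{2/3})$ in [1, Theorem 2]: take $\lambda=1$, $K=3I$ and $T=I^4$. The proof in [1, Appendix B] equates the regret with the switching costs plus the gap times the number of suboptimal pulls. That identity needs the noise to cancel between arms, whereas the construction gives each arm its own walk.

## III. Lower Bound Analysis

We use a third, stronger type of feedback. Under *transparent feedback* the player sees $X_t$, and whenever $S_t\ne A_t$ it also sees the loss of every arm in $S_t$.

Let $\rho(n)$ be $n$ minus the largest power of two dividing $n$. By [3, Lemma 2], each $n\le N$ reaches $0$ after at most $\log_2N+1$ applications of $\rho$. Also, each $m$ lies in $(\rho(n),n]$ for at most $\log_2N+1$ values of $n\le N$. Put $\tau=\ln(KT)$. For $N\le T$, both counts are at most $3\tau/2$.

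> **Algorithm 1: The Dithered-Burst (DB) loss sequence**
>
> **Input:** block length $L\le T$ and $0<\epsilon\le p\le1/8$.
>
> *Step 1.* Fix disjoint groups $\mathcal K_1,\dots,\mathcal K_I$ of $k=\lfloor K/I\rfloor$ arms each. Independently for each $j$, let $\chi_j=0$ with probability $1/2$. Otherwise let $\chi_j$ be uniform in $\mathcal K_j$, and call that arm *good*.
>
> *Step 2.* For $n\le N=\lfloor T/L\rfloor$, draw independently $\xi_n\sim\mathcal N(0,1)$, $\Xi_n$ with density $\phi(z)=e^{-|z|}/2$, $U_{n,j}$ uniform on $[0,1]$, and $\beta_{n,i}$ with $P(\beta_{n,i}=m)=(1-p)p^m$ for $m\ge0$. Set $W_0=0$, $W_n=W_{\rho(n)}+\xi_n$, and
> $$b_{n,i}=\beta_{n,i}+\sum_{j=1}^I\mathbb 1\{\chi_j=i,\ U_{n,j}<\epsilon\},\qquad G_n=IW_n+\Xi_n+\sum_{j=1}^IU_{n,j}.$$
>
> *Step 3.* Let $\sigma=1/(80\tau)$. Throughout the $n$-th block of $L$ rounds, set
> $$\tilde l_{t,i}=\tfrac12-\sigma\,(G_n/I+b_{n,i}).$$
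> After round $NL$, set $\tilde l_{t,i}=1/2$.
>
> **Output:** $\tilde l_{1:T}$ if all its entries lie in $[1/4,3/4]$, and the constant sequence $1/2$ otherwise.

The variable $U_{n,j}$ both triggers the extra burst of a good arm and enters the common noise. Since $U+\mathbb 1\{U<\epsilon\}$ is uniform on $[\epsilon,1+\epsilon]$, a player who keeps its action fixed sees the extra bursts only as a translation. The walk $W$ hides translations.

**Lemma 4.** *Let $K\ge3I$ and $\gamma=\min\{\lambda,hL\}$, and suppose that $p(L-1)\le\gamma\le T$. Put $\mathcal J=330I/p$ under transparent feedback, and $\mathcal J=3/I^2$ under bandit feedback with $L=1$. If*
$$\epsilon=\Big(\frac{\gamma K}{\mathcal JIT}\Big)^{1/3}\le p,$$
*then every policy has expected regret at least $\epsilon IT/(1000\tau)-1$ against the DB sequence.*

We prove the key information bound here and the rest in Appendix A. By conditioning on the player's randomness, we may fix a deterministic policy. We run it on $\tilde l_{1:T}$, extending it arbitrarily to out-of-range observations.

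Let $A^{(n)}$ be the first action of block $n$, with $A^{(0)}=\emptyset$. *Window* $n$ consists of block $n$ and, if $n<N$, the following round. Define

$$
\mu_n=\Big|\bigcup_{t\in\text{window }n}S_t\Big|-I,\qquad M=I+\sum_{n=1}^N\mu_n .
$$

For $i\in\mathcal K_j$, let $\mathcal Q_0^j$ and $\mathcal Q_i$ be the laws of the observations given $\chi_j=0$ and $\chi_j=i$. Write $\Delta_i=d_{\rm KL}(\mathcal Q_0^j\|\mathcal Q_i)$.

**Lemma 5.** *In both cases of Lemma 4, $\sum_i\Delta_i\le\tau\mathcal J\epsilon^2\,\mathbb E[M]$.*

*Proof.* Fix $i\in\mathcal K_j$. Put $\theta=\mathbb 1\{\chi_j=i\}$ and $s_n=\mathbb 1\{i\in A^{(n)}\}$. We bound the divergence of a richer transcript.

First reveal all $\chi_{j'}$ and $U_{n,j'}$ with $j'\ne j$, and all $\beta_{n,i'}$ with $i'\ne i$. Their law does not depend on $\theta$, and they determine $b_{n,i'}$ for $i'\ne i$. At the start of block $n$, reveal

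$$
W_n'=W_n+\theta\epsilon s_n/I,\qquad O_n=\Xi_n+U_{n,j}+s_n(b_{n,i}-\theta\epsilon).
$$

These determine $G_n+s_nb_{n,i}$. Finally, reveal $b_{n,i}$ as soon as the union of the sets $S_t$ chosen so far in block $n$ contains $i$ and has more than $I$ elements. Call this event $\mathcal D_{n,i}$.

Until that moment, either $i$ is outside the union and $G_n$ is known, or the player has only seen the total loss of $A^{(n)}$. So the transcript determines the feedback, by the same rule for both values of $\theta$. Under bandit feedback with $L=1$, the last revelation is unnecessary and we omit it. We now apply the chain rule.

1) Given the past, $W_n'$ is Gaussian with unit variance and mean $W'_{\rho(n)}+\theta\epsilon(s_n-s_{\rho(n)})/I$. It contributes $\frac{\epsilon^2}{2I^2}\mathbb 1\{s_n\ne s_{\rho(n)}\}$.

2) Given $s_n$, the variable $O_n$ is independent of everything revealed earlier. Its law does not depend on $\theta$, because $U+\mathbb 1\{U<\epsilon\}-\epsilon$ is uniform on $[0,1]$. It contributes nothing.

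3) At $(b_{n,i},O_n)=(m,o)$, put $z=o-s_nm$ and $z'=z+s_n\epsilon$. The ratio of the joint densities for $\theta=1$ and $\theta=0$ is

$$
\varrho=\frac{\int_0^1\phi(z'-u)\,du}{\int_0^1\phi(z-u)\,du}\Big(1-\omega+\frac\omega p\mathbb 1\{m\ge1\}\Big),
\qquad
\omega=\frac{\int_0^\epsilon\phi(z'-u)\,du}{\int_0^1\phi(z'-u)\,du}.
$$

By 2), this is also the conditional likelihood ratio given $O_n$. Since $\ln\phi$ is 1-Lipschitz, the first factor lies in $[e^{-\epsilon},e^{\epsilon}]$ and $\omega\le e\epsilon$. Hence $\varrho\ge1/2$, and $|\varrho-1|$ is at most $4\epsilon$ for $m=0$ and at most $4\epsilon/p$ for $m\ge1$.

For $\theta=0$, the Lipschitz property also gives $P(b_{n,i}\ge1\mid O_n)\le\sum_{m\ge1}(ep)^m\le5p$. So for every value of $O_n$, revealing $b_{n,i}$ contributes

$$
\mathbb E_{\theta=0}[\varrho-1-\ln\varrho\mid O_n]\le\mathbb E_{\theta=0}[(\varrho-1)^2\mid O_n]\le16\epsilon^2+\frac{80\epsilon^2}{p}\le\frac{82\epsilon^2}p .
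$$

Conditioning on $\chi_j=0$ at most doubles the expectation of a nonnegative variable. Therefore

$$
\sum_i\Delta_i\le2\,\mathbb E\Big[\frac{\epsilon^2}{2I^2}\sum_n|A^{(n)}\triangle A^{(\rho(n))}|+\frac{82\epsilon^2}p\sum_{n,i}\mathbb 1_{\mathcal D_{n,i}}\Big].
$$

Since $|A^{(n)}\triangle A^{(n+1)}|\le2\mu_n$, the first sum is at most $\frac{3\tau}2\cdot2M$. Also $\sum_i\mathbb 1_{\mathcal D_{n,i}}\le(I+\mu_n)\mathbb 1\{\mu_n\ge1\}\le2I\mu_n$. The total is at most $(3\tau/I^2+328I/p)\,\epsilon^2\,\mathbb E[M]$. The second term is absent under bandit feedback with $L=1$. ∎

### A. Proof of Theorem 1: Bandit Feedback

Apply Lemma 4 twice.

- With $L=1$, $p=1/8$ and bandit feedback, we have $\gamma=h$ and $\epsilon IT=(hKI^4/3)^{1/3}T^{2/3}$.
- With $L=\lceil\lambda/\bar h\rceil$, $p=\bar h/8$ and transparent feedback, we have $\gamma=\lambda$ and $\epsilon IT=(\lambda\bar hKI/2640)^{1/3}T^{2/3}$. This bound also applies to the weaker bandit feedback.

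In both cases $p(L-1)\le\gamma$. The conditions $L\le T$, $\gamma\le T$ and $\epsilon\le p$ follow from $T\ge C\lambda KI/\bar h^2$.

The same assumption gives $T\ge CK/\bar h$. Hence $\tau\le2\ln T$, and the first value of $\epsilon IT$ is at least $T^{1/3}$. For large $C$ this absorbs the term $-1$. The larger of the two bounds proves the theorem. ∎

### B. Proof of Theorem 2: Semi-bandit Feedback

Give $I-1$ arms loss zero. On the other $K_1=K-I+1$ arms, which we call *hard*, use the DB sequence for a single play.

A semi-bandit policy induces a single-play policy on the hard arms: load the hard arms of $S_t$ and play the first hard arm of $A_t$. Transparent feedback suffices for this simulation. Every further hard arm of $A_t$ costs the original player at least $1/4$. So the original regret is at least the regret of the induced policy with holding cost $h'=\min\{h,1/4\}$.

Apply Lemma 4 to the induced policy, with $(L,p)=(1,1/8)$ and with $(L,p)=(\lceil\lambda/h'\rceil,h'/8)$. The two values of $\epsilon T$ are $(h'K_1/2640)^{1/3}T^{2/3}$ and $(\lambda h'K_1/2640)^{1/3}T^{2/3}$. Since $K_1\ge\max\{3,2K/3\}$ and $h'+\lambda h'\ge\Lambda_{\rm s}/8$, we conclude as in §III-A. ∎

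## IV. Algorithm for Bandit Feedback and Semi-bandit Feedback

Put $\iota=I$ under bandit feedback and $\iota=1$ under semi-bandit feedback. In both cases $\Lambda=\iota(h\nu+\lambda\bar h)$.

### A. The Batched-Standby Algorithm

Time is divided into *batches* of $B$ rounds. Each batch is divided into *frames* of $F=gL$ rounds, and each frame into $g$ *sessions* of $L$ rounds. We pad the last batch with zero losses.

The algorithm maintains $x\in(0,1)^K$ with $\sum_ix_i=I$. Write

$$m_i=\min\{x_i,1-x_i\},\quad V=\sum_im_i,\quad q_i=m_i/V,\quad \bar V=\max\{V,1\}.$$

The next lemma, proved in Appendix B, supplies a pool $Z$ of arms that can be treated symmetrically.

**Lemma 6.** *There are random disjoint sets $J,Z\subseteq[K]$, with $|Z|=2r$ and $|J|=I-r$ for a random integer $r\le\bar V$, such that*
$$
\mathbb E\big[J+\tfrac12Z\big]=x,\qquad P_{ij}:=P(i,j\in Z)\ge\bar Vm_iq_j/20\quad(i\ne j).
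$$

**Slots.** Order $Z$ uniformly at random as $u_1,v_1,\dots,u_r,v_r$. The player plays $J$ together with the *occupants* of $r$ slots. Slot $a$ is initially occupied by $u_a$. The *active* slots are $2,\dots,r$ if $r\ge2$, and slot $1$ if $r=1$. Let $r'$ be their number.

**Signals.** Each active slot is compared with a reference arm $w$, in one of two modes.

*Free mode* is used under semi-bandit feedback when $r\ge2$. Here $w=u_1$, and the signal in round $t$ is $y_{t,a}=l_{t,u_a}-l_{t,w}$. A *step* is one round.

*Paid mode* is used in all other cases with $r\ge1$. Here $w=v_1$. In each frame, one uniformly chosen session is *open*, and $w$ is kept loaded during it. In each round of an open session, draw a uniform slot $\alpha\in[r]$ and a uniform sign $\varepsilon$. If $\varepsilon=-1$, play $w$ in place of the occupant of slot $\alpha$, which stays loaded. Set

$$
y_{t,a}=\begin{cases}r\varepsilon\,\mathbb 1\{\alpha=a\}\,(2X_t-I)&\text{(bandit)},\\ \varepsilon\,(2l-1)&\text{(semi-bandit)},\end{cases}
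$$

where $l$ is the loss of the arm played in the single slot. A *step* is one frame, and its signal is $g$ times the sum of $y_{t,a}$ over the open session.

While $u_a$ occupies its slot, $y_{t,a}$ has conditional mean $l_{t,u_a}-l_{t,w}$ and second moment at most $\nu$, whatever the other occupants are. So the signal of each step is conditionally unbiased for the loss difference between $u_a$ and $w$ over that step.

Let $\Gamma_a$ be the sum, over all sessions of the batch, of the squared loss difference between $u_a$ and $w$ in that session. Given the ordering, the second moments of the step signals sum over the batch to at most

$$
\Sigma_a=B\quad\text{(free mode)},\qquad \Sigma_a=g(\Gamma_a+\nu B)\quad\text{(paid mode)}.\tag{1}
$$

**Steering.** Consider an interval of $\ell=nf$ rounds, made of $n$ steps of $f$ rounds with signals $y_1,\dots,y_n$. To *steer* slot $a$ over it, draw a fresh $\Theta$ uniformly from $(0,5\ell)$. After the first step $s$ with $\sum_{s'\le s}(3f+y_{s'})\ge\Theta$, make $v_a$ the occupant for the rest of the interval.

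The loaded set always consists of $J$, the current occupants and, in open sessions, $w$. So at most one arm is on standby.

> **Algorithm 2: Batched-Standby**
>
> **Define:** $\Psi(x)=-\sum_i\ln\big(x_i(1-x_i)\big)$, with Bregman divergence $D_\Psi$, and $\eta=10^{-7}/B$.
>
> Start from $x=(I/K,\dots,I/K)$. In each batch:
>
> 1. Draw $(J,Z)$ by Lemma 6, order $Z$, and set $\hat D=0$.
> 2. Play in the appropriate mode, following one of three plans chosen uniformly at random.
>    - *Measure.* Do not steer. For each active $a$, let $Y_a$ be the sum of its step signals, clipped to $[-2B,2B]$, and set
>      $$\hat D_{u_a}=\frac{3q_w}{P_{u_aw}}\cdot\frac{2r(2r-1)}{r'}\,Y_a .$$
>    - *Slow.* Steer each active slot over the whole batch.
>    - *Fast.* If the mode is paid and $h\le1$, steer each active slot over each open session, using single rounds as steps and $y_{t,a}$ as signals. Otherwise do not steer.
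> 3. Replace $x$ by the minimizer of $\eta\langle x',\hat D\rangle+D_\Psi(x',x)$ subject to $\sum_ix_i'=I$.

The estimate adapts the pairwise estimator of [4]. The slow plan pays for the variance caused by keeping one pool for a whole batch. The fast plan pays for the variance caused by opening only some sessions. Both rely on the following lemma, proved in Appendix C.

**Lemma 7.** *Condition on $(J,Z)$, and in the fast plan also on the open sessions. Suppose that slot $a$ is steered over an interval of $\ell$ rounds. Let $d$ be the loss difference between $u_a$ and $w$ over the interval. Let $\Sigma$ bound the sum of the second moments of its step signals, given the ordering. Then steering changes the expected loss by at most*
$$\frac1\ell\,\mathbb E\Big[\frac\Sigma2-\frac{d^2}{40}\Big].$$
*The changes due to different slots and intervals add.*

### B. Proof of Theorem 3

**Mirror descent.** Let $x^n$ be the iterate in batch $n$, let $A^*$ be the best action, and put $z=(1-1/T)A^*+x^1/T$. Replacing $A^*$ by $z$ costs at most $I$. Moreover $D_\Psi(z,x^1)=\Psi(z)-\Psi(x^1)\le K\ln T$.

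By Lemma 6 and $2r(2r-1)/r'\le8r\le8\bar V$,

$$m_{u_a}|\hat D_{u_a}|\le480|Y_a|.\tag{2}$$

In particular $\eta m_i|\hat D_i|\le1/2$. For $|s|\le1/2$,

$$\sup_{y>0}\{s(1-y)-(y-1-\ln y)\}=s-\ln(1+s)\le s^2.$$

Apply this in each coordinate, keeping only the barrier at the nearer endpoint. It gives $\langle x-x',\hat D\rangle-D_\Psi(x',x)/\eta\le\eta\sum_im_i^2\hat D_i^2$ for every $x'$. The three-point identity for $D_\Psi$ then yields

$$
\sum_n\langle x^n-z,\hat D^n\rangle\le\frac{K\ln T}\eta+\eta\sum_n\sum_i(m_i^n\hat D_i^n)^2.\tag{3}
$$

**One batch.** Condition on the past. Let $D$ be the total loss vector of the batch, and put $d_a=D_{u_a}-D_w$.

We first bound the bias. Under semi-bandit feedback, clipping never occurs. Under bandit feedback, condition on the ordering and the open sessions. The unclipped sum is then a number in $[-B,B]$ plus a centered variable $\zeta$ with $\mathbb E\zeta^2\le g\nu B$. Clipping changes its mean by at most $\mathbb E(|\zeta|-B)_+\le\mathbb E\zeta^2/(4B)\le g\nu/4$.

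Given $Z\ni i,j$, the probability that $w=j$ and $i$ occupies an active slot is $r'/(2r(2r-1))$. Hence $\mathbb E\hat D_i$ equals $\sum_jq_j(D_i-D_j)$ up to the clipping error. The vector $x-z$ sums to zero and has $\ell_1$-norm at most $2I$. So, under either feedback,

$$\langle x-z,D-\mathbb E\hat D\rangle\le\iota g\nu/2.\tag{4}$$

Next, given the ordering, $\mathbb EY_a^2\le d_a^2+\Sigma_a$. With (2) this gives

$$
\eta\,\mathbb E\sum_im_i^2\hat D_i^2\le\frac1{120B}\,\mathbb E\sum_a(d_a^2+\Sigma_a).\tag{5}
$$

Without steering, the player uses $r$ positions of the ordering in each round, chosen independently of the ordering. Its expected loss would therefore be $\langle x,D\rangle$. We apply Lemma 7 and include the probability $1/3$ of each plan. The slow plan adds at most

$$\mathbb E\sum_a\Big(\frac{\Sigma_a}{6B}-\frac{d_a^2}{120B}\Big).\tag{6}$$

Each session is open with probability $1/g$. So the fast plan, when it steers, adds at most

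$$\mathbb E\sum_a\Big(\frac{\nu B}{6F}-\frac{\Gamma_a}{120F}\Big).\tag{7}$$

The terms $d_a^2$ in (5) and (6) cancel, leaving at most $\Sigma_a/(5B)$ per active slot. In free mode this totals at most $I$. In paid mode there are at most $\iota$ active slots, and we use (1) in two ways.

- If $h\le1$, we take $B=24gF$. Then (7) cancels the term $\Gamma_a$, and at most $4.2g\nu$ per slot remains.
- If $h>1$, we take $L=\nu$. Then $\Gamma_a\le\nu B$, and at most $0.4g\nu$ per slot remains.

Starting a batch and steering slowly cost at most $2\lambda I$ in loads. Each open session costs at most $\lambda+hL$, plus $2\lambda\iota$ if it is steered. Combining these facts with (3) and (4),

$$
R\le10^7BK\ln T+I+\Big\lceil\frac TB\Big\rceil\Big[(2\lambda+1)I+5\iota g\nu+\frac BF\big(\lambda+hL+2\lambda\iota\,\mathbb 1\{h\le1\}\big)\Big].\tag{8}
$$

**Parameters.** Put $K'=K\ln T$ and

$$\mathcal R=(K'\Lambda)^{1/3}T^{2/3}+\sqrt{(\lambda+\nu)K'IT},\qquad B_0=\mathcal R/K'.$$

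If $\mathcal R\ge IT$, a fixed action already has regret at most $\mathcal R+\lambda I$. Otherwise $\mathcal R^2\ge\nu K'\mathcal R$, and so $\nu\le B_0\le T$.

In both cases below, $B_0\le B=O(B_0)$. Hence $\lceil T/B\rceil=O(T/B)$, and $BK'+I+(2\lambda+1)IT/B=O(\mathcal R)$. It remains to bound the other terms of (8).

*Case $h\le1$.* Let $\kappa=\iota(\lambda+\nu)$, so that $\Lambda=\kappa h$. Take

$$L=\lceil\min\{\kappa/h,B_0\}\rceil,\qquad g=\big\lceil\sqrt{B_0/L}\,\big\rceil,\qquad B=24g^2L .$$

Then $B_0\le g^2L\le6B_0$, $hL\le2\kappa$ and $F\ge\sqrt{B_0L}$. The remaining terms are $O(T\kappa/F)$, and

$$T\kappa/F\le\max\big\{T\sqrt{\Lambda/B_0},\ T\kappa/B_0\big\}\le\mathcal R .$$

*Case $h>1$.* Let $\kappa=\lambda+h\nu$, so that $\Lambda=\iota\kappa$. Take

$$L=\nu,\qquad g=\lceil T\kappa/(\mathcal R\nu)\rceil,\qquad B=F\lceil B_0/F\rceil .$$

We have $K'T\kappa\le2\mathcal R^2$. Under bandit feedback this follows from $\mathcal R^3\ge K'I\kappa T^2$ and $\mathcal R<IT$. Under semi-bandit feedback it follows from $\kappa\le2\lambda$. Hence $F\le T\kappa/\mathcal R+\nu\le3B_0$ and $B\le4B_0$.

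The remaining terms are $O(T\kappa/F+T\iota F/B)$. Here $T\kappa/F\le\mathcal R$, and

$$\frac{T\iota F}B\le\frac{K'\Lambda T^2}{\mathcal R^2}+\frac{K'T\iota\nu}{\mathcal R}\le2\mathcal R .\qquad∎$$

## V. Conclusion

We determined the long-horizon minimax regret of combinatorial bandits with switching and holding costs, up to logarithmic factors, under both types of feedback. Cheap standby acts through the product of the two prices, and one standby arm at a time suffices. We have not determined the logarithmic factors, or the regret at short horizons, where holding many arms may be worthwhile. Arm-dependent prices and other action families also remain open.

## Appendix

### A. Proof of Lemma 4

**Fees.** Let $\mathsf L$ be the total number of loads and $\mathsf H=\sum_t|S_t\setminus A_t|$. Fix a round $t$ of block $n$. An arm in the union defining $\mu_n$ is either in $S_t$, or is loaded or unloaded between two consecutive rounds of window $n$.

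Average over $t$ and sum over $n$. There are at most $\mathsf L-I$ loads after round 1 and at most $\mathsf L$ unloads, so $M\le\mathsf H/L+2\mathsf L$. Therefore

$$\lambda\mathsf L+h\mathsf H\ge\gamma M/2.\tag{9}$$

**Gain from bursts.** Let $A^\chi\in\mathcal A$ depend only on $\chi$ and contain all good arms. Put $\tilde R=\sum_t\langle A_t-A^\chi,\tilde l_t\rangle$. The common noise $G_n$ cancels in $\tilde R$.

Let $E_{n,i}$ be the event that $i\notin A^{(n)}$ but $i\in S_t$ for some $t$ in block $n$. Since bursts are nonnegative,

$$
\sum_{t\in\text{block }n}\langle A_t,b_n\rangle\le L\langle A^{(n)},b_n\rangle+(L-1)\sum_i\mathbb 1_{E_{n,i}}b_{n,i}.
$$

Given $\chi$, the set $A^{(n)}$ is independent of $b_n$. The event $E_{n,i}$ is decided before the feedback involves $b_{n,i}$. So it does not depend on $\beta_{n,i}$, and if $i=\chi_j$, it depends on $(\Xi_n,U_{n,j})$ only through their sum. Given that sum, $U_{n,j}$ has density at most $e$. Hence

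$$\mathbb E[\mathbb 1_{E_{n,i}}b_{n,i}]\le\Big(\frac p{1-p}+e\epsilon\Big)P(E_{n,i})\le4p\,P(E_{n,i}).$$

At most $\mu_n$ of these events occur in block $n$, and $4\sigma p(L-1)\le\gamma/4$. Let $N_i$ count the blocks with $i\in A^{(n)}$, and put $N_0=0$. Then

$$
\mathbb E\tilde R\ge\sigma\epsilon L\Big(\frac{IN}2-\mathbb E\sum_jN_{\chi_j}\Big)-\frac\gamma4\,\mathbb EM.\tag{10}
$$

**Finding good arms.** By Pinsker's inequality, for $i\in\mathcal K_j$,

$$\mathbb E[N_i\mid\chi_j=i]\le\mathbb E[N_i\mid\chi_j=0]+N\sqrt{\Delta_i/2}\le2\,\mathbb EN_i+N\sqrt{\Delta_i/2}.$$

Multiply by $1/(2k)$ and sum over the $kI$ grouped arms. We have $\sum_iN_i\le IN$, $k\ge3$ and $2kI\ge K$. The Cauchy–Schwarz inequality and Lemma 5 give

$$\mathbb E\sum_jN_{\chi_j}\le\frac{IN}3+\frac{\epsilon IN}2\sqrt{\frac{\tau\mathcal J\,\mathbb EM}K}.$$

Put $T'=NL\in[T/2,T]$. Substitute in (10) and minimize over $\sqrt{\mathbb EM}$:

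$$
\begin{aligned}
\mathbb E\Big[\tilde R+\frac{\gamma M}2\Big]
&\ge\sigma\epsilon IT'\Big(\frac16-\frac\epsilon2\sqrt{\frac{\tau\mathcal J\,\mathbb EM}K}\Big)+\frac\gamma4\,\mathbb EM\\
&\ge\sigma\epsilon IT'\Big(\frac16-\frac{\sigma\tau\epsilon^3\mathcal JIT'}{4\gamma K}\Big)
\ge\sigma\epsilon IT'\Big(\frac16-\frac1{320}\Big)\ge\frac{\epsilon IT}{1000\tau}.
\end{aligned}
$$

**Range of the losses.** Each $W_n$ has variance at most $3\tau/2$, so $P(|W_n|>5\tau)\le2e^{-8\tau}$. The events $|\Xi_n|>8\tau$ and $\beta_{n,i}>4\tau$ each have probability at most $e^{-8\tau}$. Outside all these events, $|G_n/I+b_{n,i}|\le19\tau$. Hence the event $\mathcal E$ that all entries of $\tilde l_{1:T}$ lie in $[1/4,3/4]$ has $P(\mathcal E^c)\le(KT)^{-6}$.

On $\mathcal E$ the true regret is at least $\tilde R+\gamma M/2$, by (9). On $\mathcal E^c$ the losses are constant, so the true regret is nonnegative. Finally, $\mathbb E\,b_{n,i}^2\le4$ gives $(\mathbb E\tilde R^2)^{1/2}\le KT$, and $\gamma M\le KT^2$. By Cauchy–Schwarz, $\mathbb E[\mathbb 1_{\mathcal E^c}(|\tilde R|+\gamma M/2)]\le1$. ∎

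### B. Proof of Lemma 6

Suppose first that $V\ge1$. Since $m_i\le1/2$, greedy packing splits $[K]$ into at most $V$ bins $G$ with masses $V_G=\sum_{i\in G}m_i\in[1,5/2]$.

In each bin, independently, draw two independent arms with probabilities $m_i/V_G$. If they coincide, set $y=x$ on the bin. If they are distinct arms $i,j$, put both in $Z_0$ and set $y_i=y_j=1/2$. On the rest of that bin set $y_k=x_k+cm_k$, with $c$ chosen to preserve the sum over the bin. We can take $|c|\le1$, because

$$|x_i+x_j-1|\le1-m_i-m_j\le V_G-m_i-m_j .$$

Thus $y\in[0,1]^K$ and $\sum_ky_k=I$.

For $i\in G$ we have $P(i\in Z_0)=2\frac{m_i}{V_G}\big(1-\frac{m_i}{V_G}\big)\in[\frac25m_i,2m_i]$. Two arms of the same bin are both chosen with probability $2m_im_j/V_G^2$. So $P(i,j\in Z_0)\ge\frac4{25}m_im_j$ for all $i\ne j$.

The vector $\delta=\mathbb Ey-x$ sums to zero, and $|\delta_k|\le\frac12P(k\in Z_0)+m_k\le2m_k$. Hence $x-\delta/2\in[0,1]^K$. Let $(Z,y')=(Z_0,y)$ with probability $1/3$, and $(Z,y')=(\emptyset,x-\delta/2)$ otherwise. Then $\mathbb Ey'=x$ and $P_{ij}\ge m_im_j/20$.

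Outside $Z$, the entries of $y'$ lie in $[0,1]$ and sum to the integer $I-r$. They are therefore the marginals of a random $(I-r)$-set, which we take as $J$.

Now suppose that $V<1$, and let $A$ be a nearest $0/1$ vector to $x$. Since $\|x-A\|_1=V<1$, we have $|A|=I$. So the $m_i$ sum to $V/2$ both on $A$ and off $A$, and each $q_i\le1/2$. The point $x'=A+(x-A)/V$ therefore has $m_i'=q_i$ and $V'=1$.

With probability $V$, use the construction above for $x'$. Otherwise take $(J,Z)=(A,\emptyset)$. The mean is $x$, and $P_{ij}\ge Vq_iq_j/20=m_iq_j/20$. ∎

### C. Proof of Lemma 7

Fix the ordering. Let $y_1,\dots,y_n$ be the signals in the run that uses the same randomness but does not steer slot $a$ over this interval. They are independent of $\Theta$, and they agree with the true signals until the replacement.

Write $y_s=\delta_s+\zeta_s$, where $\delta_s\in[-f,f]$ is the loss difference between $u_a$ and $w$ in step $s$. The $\zeta_s$ are martingale differences, and $\sum_s(\delta_s^2+\mathbb E\zeta_s^2)\le\Sigma$. Put

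$$d_s=\sum_{k\le s}\delta_k,\qquad C_s=\sum_{k\le s}(3f+y_k),\qquad C_s^*=\max_{0\le k\le s}C_k .$$

The probability $p_s$ of a replacement by the end of step $s$ satisfies

$$
5\ell\,p_s=\mathbb E\min\{C_s^*,5\ell\}=3fs+d_s+\mathbb E(C_s^*-C_s)-\mathbb E(C_s^*-5\ell)_+ .\tag{11}
$$

We bound the last two terms. Let $\zeta^*=\max_s|\sum_{k\le s}\zeta_k|$. Then $C_s^*\le4\ell+\zeta^*$, and Doob's inequality gives

$$\mathbb E(C_s^*-5\ell)_+\le\mathbb E(\zeta^*)^2/(4\ell)\le\Sigma/\ell .$$

For the other term we follow Kingman's argument for queues [11]. Let $Q_0=0$ and $Q_s=(Q_{s-1}-f-\zeta_s)_+$. Then $Q_s$ is the largest sum of $-f-\zeta_k$ over a possibly empty run of steps ending at $s$. Since $3f+\delta_k\ge2f$, we have $C_s^*-C_s\le(Q_s-f)_+$. Moreover

$$
\mathbb EQ_s^2\le\mathbb E(Q_{s-1}-f)_+^2+\mathbb E\zeta_s^2\le\mathbb EQ_{s-1}^2-2f\,\mathbb E(Q_{s-1}-f)_++\mathbb E\zeta_s^2 .
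$$

Summing gives $f\sum_{s<n}\mathbb E(C_s^*-C_s)\le\Sigma/2$. Thus (11) yields

$$f\sum_{s=0}^{n-1}|5\ell\,p_s-3fs-d_s|\le3\Sigma/2.\tag{12}$$

After the replacement, the loss in round $t$ changes by $l_{t,v_a}-l_{t,u_a}$, unless $w$ is substituted for the occupant in that round. These changes add over slots and intervals. The probability $\vartheta$ of no substitution is $1$, $1-\frac1{2rg}$ or $1-\frac1{2r}$, according to the mode and plan. It does not depend on earlier steps or on the ordering.

Let $\delta_s'$ be the loss of $v_a$ minus that of $u_a$ in step $s$. By (12), the expected change is

$$
\vartheta\sum_sp_{s-1}\delta_s'\le\frac\vartheta{5\ell}\sum_s\big(3f(s-1)+d_{s-1}\big)\delta_s'+\frac{3\Sigma}{10\ell}.
$$

Now average over the ordering. Exchanging $u_a$ and $v_a$ shows that $\mathbb E\delta_s'=0$. If $w=v_a$, then $\delta_s'=-\delta_s$. Otherwise, exchanging $u_a$ and $w$ gives $\mathbb E[d_{s-1}\delta_s']=-\frac12\mathbb E[d_{s-1}\delta_s]$.

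Finally, $2\sum_sd_{s-1}\delta_s=d^2-\sum_s\delta_s^2\ge d^2-\Sigma$, and $\vartheta\in[1/2,1]$. The expected change is therefore at most

$$\frac1\ell\,\mathbb E\Big[-\frac{d^2}{40}+\frac\Sigma{10}+\frac{3\Sigma}{10}\Big]\le\frac1\ell\,\mathbb E\Big[\frac\Sigma2-\frac{d^2}{40}\Big].\qquad∎$$
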